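# Tight Bounds for High-Accuracy Gaussian Kernel Density Estimation under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many records are needed to release a Gaussian kernel density estimate with pure $\epsilon$-differential privacy and per-query error $\alpha$. For points in a ball of radius $\Phi$ in $\mathbb R^d$, Wagner, Naamad and Mishra showed that $(\log(1/\alpha))^{O(d)}/(\epsilon\alpha)$ records suffice. We prove that at high accuracy ($\alpha\le(d+1)^{-Cd}$ is enough), the right number is
$$\Theta\left(\frac{\sqrt{d\log(1+\min\{\Phi^2,d\})}}{\epsilon\alpha}\right)$$
for all $\epsilon\le1$ and $1\le\Phi\le\infty$, at failure probability $1/100$. We also determine the dependence on smaller failure probabilities. For root mean squared error we find the leading constant: on $\mathbb R^d$, with $n\ge(d+1)^{7d}/\epsilon$ records and privacy under replacement of a record, the optimum is $(2+o(1))\sqrt{d\ln d}/(\epsilon n)$ as $d\to\infty$.

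The lower bounds hold for all mechanisms. They come from a property that we call Gaussian rigidity: in any coupling of two copies of the kernel's Gaussian process, the average correlation determines how one copy behaves at the high peaks of the other.

## 1 Introduction

A differentially private data release is useful only if its noise is small compared to the quantities of interest. It is therefore important to know the least noise that privacy permits. For collections of linear queries under pure differential privacy [DMNS06], general geometric methods determine this amount up to factors polylogarithmic in the number of queries. When the queries are indexed by $\mathbb R^d$, such factors are polynomial in $d$, and they hide the whole dependence on the dimension.

**DP-KDE.** A basic example is differentially private kernel density estimation (DP-KDE). A curator holds $n$ points $X\subset\mathbb R^d$ and publishes a private function that approximates $y\mapsto\frac1n\sum_{x\in X}e^{-\|x-y\|_2^2}$.

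Wagner, Naamad and Mishra [WNM23] gave two mechanisms for this task. At constant failure probability, their high-dimensional mechanism needs $O(1/(\epsilon\alpha^2))$ records. Their low-dimensional mechanism, built on the Fast Gauss Transform, needs $(\log(1/\alpha))^{O(d)}/(\epsilon\alpha)$ records. The second bound improves on the first when $\alpha\le d^{-\Theta(d)}$.

We determine how far the low-dimensional bound can be improved in this high-accuracy regime. On $\mathbb R^d$, the factor $(\log(1/\alpha))^{O(d)}$ can be replaced by $\sqrt{d\log d}$, and by nothing smaller.

### 1.1 Our Results

Data and queries lie in the ball $\mathcal B_\Phi\subset\mathbb R^d$ of radius $\Phi\in[1,\infty]$ about the origin, where $\mathcal B_\infty=\mathbb R^d$. Throughout,
$$\Lambda=\min\{\Phi^2,d\},\qquad L=d\ln(1+\Lambda).$$

| | Result | Sample complexity | Restrictions |
|---|---|---|---|
| Prior | LSQ-RFF [WNM23] | $O(1/(\epsilon\alpha^2))$ | |
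| Prior | LSQ-FGT [WNM23] | $(\log(1/\alpha))^{O(d)}/(\epsilon\alpha)$ | $\Phi<\infty$ |
| Standard | Packing (Lemma 3.2) | $\Omega(\sqrt d/(\epsilon\alpha))$ | $\alpha\le c/\sqrt d$ |
| Ours | Upper bound | $O(\sqrt L/(\epsilon\alpha))$ | |
| Ours | Lower bound | $\Omega(\sqrt L/(\epsilon\alpha))$ | $\alpha\le e^{-CL}$ |

*Table 1: Bounds for $\epsilon$-DP release of Gaussian KDE, with $\epsilon\le1$ and failure probability $1/100$.*

Our first result is tight simultaneously in the dimension, radius, privacy, accuracy and failure probability.

**Theorem 1.1 (sample complexity at high accuracy).** *There are universal constants $C,c>0$ such that the following holds. Let $d\ge1$, $\Phi\in[1,\infty]$, $\epsilon\in(0,1]$, $\alpha\in(0,1)$ and $\eta\in(0,1/100]$, and put*
$$n_0=\frac{\sqrt{L\ln(1/\eta)}+\ln(1/\eta)}{\epsilon\alpha}.$$

- *If $n\ge Cn_0$, some $\epsilon$-DP function release mechanism gives an $(\alpha,\eta)$-approximation of Gaussian KDE on all datasets of size $n$ in $\mathcal B_\Phi$.*
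- *If $n\le cn_0$ and $\alpha\le e^{-CL}$, no such mechanism exists.*

Our second result identifies the leading constant for root mean squared (RMS) error.

**Theorem 1.2 (the leading constant).** *For every $\gamma>0$ there is $\Lambda_0$ such that the following holds whenever $\Lambda\ge\Lambda_0$, $\epsilon\in(0,1]$ and $\epsilon n\ge e^{7L}$. The optimal RMS error of $\epsilon$-DP function release for Gaussian KDE on datasets of size $n$ in $\mathcal B_\Phi$ lies between*
$$(2-\gamma)\frac{\sqrt L}{\epsilon n}\qquad\text{and}\qquad(2+\gamma)\frac{\sqrt L}{\epsilon n}.$$

Thus the cost of privacy grows with the radius of the domain until $\Phi\approx\sqrt d$, and then stops growing. This happens although the kernel decays at distance $O(1)$ and accuracy is required only one query at a time. Under $(\epsilon,\delta)$-DP, by contrast, RMS error $O(\sqrt{\log(1/\delta)}/(\epsilon n))$ is attainable for every radius and dimension [HRW13].

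These results concern accuracy and sample size only. Our mechanism takes time exponential in $d$. We do not determine the sample complexity for $\alpha>e^{-CL}$.

**Our approach.** The natural noise for this problem is the Gaussian process $G$ whose covariance is the kernel [HRW13]. The privacy loss of a record at $x$ is then essentially proportional to $G(x)$. Near any query there are about $e^{L/2}$ nearly independent locations, so $G$ has peaks of height about $\sqrt L$. Pure privacy must also protect records located at these peaks, and our mechanism pays for exactly this.

The peaks occupy an exponentially small fraction of the domain, so one might hope to flatten them at little cost. The lower bound shows that this is impossible. On a suitable sphere, $G$ is essentially a polynomial with far fewer coefficients than peaks. We show that the signed uniform measure on the peaks, projected onto polynomials of that degree, is almost exactly $\sqrt L\cdot G$. Hence any such polynomial that correlates with $G$ has high peaks too.

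To apply this to an arbitrary mechanism, we add an independent multiple of $G$ to its error and consider the posterior mean of $G$. Accuracy forces the posterior mean to correlate with $G$. Pure privacy forces it to have no high peaks.

### 1.2 Preliminaries: Kernel Density Estimation (KDE)

Let $k(x,y)=e^{-\|x-y\|_2^2}$. A dataset is a multiset $X$ of $n$ points in $\mathcal B_\Phi$, and $KDE_X(y)=\frac1n\sum_{x\in X}k(x,y)$.

**Definition 1.3.** A random function $\hat e$ is an *$(\alpha,\eta)$-approximation* of $KDE_X$ if $\Pr[|\hat e(y)-KDE_X(y)|>\alpha]\le\eta$ for each $y\in\mathcal B_\Phi$. Its *RMS error* is $\sup_{y\in\mathcal B_\Phi}(\mathbb E|\hat e(y)-KDE_X(y)|^2)^{1/2}$.

For a set $Y$ of $N$ distinct points, $K$ denotes its kernel matrix, which is positive definite. We write $k_x\in\mathbb R^Y$ for the vector $k(x,\cdot)$. On $\mathbb R^Y$ we use the normalized inner product $\langle f,g\rangle=\frac1N\sum_{y\in Y}f(y)g(y)$ and its norm $\|\cdot\|$.

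### 1.3 Preliminaries: Differential Privacy (DP)

The size $n$ is public. Two datasets are *neighboring* if they differ by replacing one point.

**Definition 1.4.** A mechanism $M$ is *$\epsilon$-DP* if $\Pr[M(X)\in O]\le e^\epsilon\Pr[M(X')\in O]$ for all neighboring $X,X'$ and all measurable $O$.

Neighbors are defined by deletion in [WNM23]. Privacy $\epsilon$ in that sense implies privacy $2\epsilon$ in ours, so our lower bounds apply there with $2\epsilon$ in place of $\epsilon$.

**Function release.** The output of $M$ describes a function $\hat e$, which the client evaluates with no further access to $X$. Accuracy guarantees for $M$ refer to the worst dataset of size $n$.

### 1.4 Prior Work

**Generic linear queries.** Hardt and Talwar [HT10] introduced packing and volume lower bounds for pure DP. Together with [BDKT12], their work determines the optimal error on large datasets up to factors polylogarithmic in the number of queries. Nikolov, Talwar and Zhang [NTZ13] bound the gap between pure and approximate DP, also with polylogarithmic losses. Our Lemma 2.2 is a quantitative form of the reduction to data-independent noise in [BDKT12].

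**DP-KDE.** Gaussian process noise is due to Hall, Rinaldo and Wasserman [HRW13]. Lin and Reimherr [LR23] obtain pure DP for functional summaries, including KDE, from a Laplace-like process. Work following [WNM23] has improved the running time in high dimensions [BLM+24, Wag26, MSW26] and treated further kernels [GW26].

**From approximate to pure DP.** Recent conversions to pure DP include [LWMW25, Fit26, Zou26]. The closest to our upper bound is that of Zou [Zou26], who adds Laplace noise to each histogram entry with tiny probability. Our Lemma B.1 is, up to constants, the Gaussian case of Zou's smoothing lemma. We combine it with Dudley's chaining method and the decay of the kernel.

**Random polynomials.** A typical polynomial of degree $\ell$ and unit $L^2$ norm on the sphere has supremum $O(\sqrt{d\log\ell})$ [BB03]. The same scale appears in second moment calculations for spiked tensor models [MRZ15, PWB20]. Our overlap estimate in Appendix B.1 is a calculation of that kind.

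**Comparison to our results.** We know of no published matching bounds for Gaussian DP-KDE in growing dimension. A standard packing in the unit ball gives the factor $\sqrt d$. Our main contribution is the lower bound that goes beyond it, giving the dependence on the radius and the leading constant.

## 2 Gaussian Rigidity

Let $g$ be a standard normal variable, with density $\varphi$. For $t\ge1$, let
$$P_t=\Pr[|g|\ge t],\qquad m_t=\mathbb E\big[|g|\;\big|\;|g|\ge t\big]=\frac{2\varphi(t)}{P_t}.$$
We use the standard bounds $t\le m_t\le2t$, $m_t\ge m_1>1.5$ and $e^{-2t^2}\le P_t\le e^{-t^2/2}$.

Both lower bounds rest on the next definition. Here and below, $0<\gamma\le1/100$.

**Definition 2.1.** A finite set $Y$ with kernel matrix $K$ is *$(T,\gamma)$-rigid* if for every $t\in[1,T]$ there is a map $\Psi_t:\mathbb R^Y\to[-1/P_t,1/P_t]^Y$ such that:

- For $G\sim\mathcal N(0,K)$, every coordinate of $\Psi_t(G)$ has expected absolute value at most $1$, and $\mathbb E\langle\mathbf 1,\Psi_t(G)\rangle^2\le\gamma^2$.
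- For every coupling $(G,G^*)$ of two $\mathcal N(0,K)$ vectors,
$$\big|\mathbb E\langle G,\Psi_t(G^*)\rangle-m_t\,\mathbb E\langle G,G^*\rangle\big|\le\gamma m_t.\tag{1}$$

One can think of $\Psi_t(G^*)$ as the signed uniform measure on the points where $|G^*|\ge t$. A relation like (1) is automatic for jointly Gaussian pairs. Rigidity requires it for all couplings.

### 2.1 Rigidity and Private Mechanisms

A random vector $Z\in\mathbb R^Y$ is *$\epsilon$-stable* if
$$\Pr[Z\in A]\le e^\epsilon\Pr[Z+k_x-k_{x'}\in A]$$
for all $x,x'\in Y$ and all measurable $A$. We state three lemmas here and prove them in Appendix A. The first extracts a stable noise vector from any mechanism.

**Lemma 2.2 (stable noise).** *Let $Y\subset\mathcal B_\Phi$ have size $N$, sufficiently large in terms of $\gamma$. Let $M$ be $\epsilon$-DP, with $\epsilon\le1$ and $\epsilon n\ge N^2$. There is a $(1+\gamma)\epsilon$-stable vector $Z$ such that for every $y\in Y$:*

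- *If $M$ gives an $(\alpha,\eta)$-approximation, then $\Pr[|Z(y)|>\alpha n]\le\eta+e^{-\sqrt N}$.*
- *If $M$ has RMS error at most $\alpha$, then $(\mathbb EZ(y)^2)^{1/2}\le\alpha n+1/\epsilon$.*

In the other two lemmas, $G\sim\mathcal N(0,K)$ is independent of $Z$, and
$$W=Z+\sigma G\qquad\text{for some }\sigma\ge1.$$
They bound, from both sides, how well $G$ can be reconstructed from $W$.

**Lemma 2.3 (privacy prevents reconstruction).** *Suppose $Y$ is $(T,\gamma)$-rigid and $Z$ is $\epsilon'$-stable. If $G^*\sim\mathcal N(0,K)$ is conditionally independent of $G$ given $W$, then*
$$\mathbb E\langle G,G^*\rangle\le(1+\gamma)\frac{\sigma\epsilon'}{2T}+\gamma+\frac1T.$$

**Lemma 2.4 (accuracy permits reconstruction).** *If $\mathbb E\|Z\|^2\le z^2$, there is a function $G^*$ of $W$ such that $G^*\sim\mathcal N(0,K)$ and*
$$\mathbb E\langle G,G^*\rangle\ge\frac{\sigma}{\sigma+z}.$$

## 3 Tight Bounds for the Gaussian Kernel

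### 3.1 Lower Bounds via Rigid Sets

The hard instance is a random subset of a sphere. The following is proved in Appendix B.1.

**Proposition 3.1.** *If $\Lambda$ is sufficiently large in terms of $\gamma$, then $\mathcal B_\Phi$ contains a $(T,\gamma)$-rigid set of size $N=\lceil e^{3L}\rceil$, with $(1-3\gamma)L\le T^2\le L$.*

Bounded $\Lambda$ and very small $\eta$ are handled by standard packing arguments, given in Appendix B.2.

**Lemma 3.2 (packing).** *Let $\epsilon\le1$, $\eta\le1/100$ and $\alpha\le c/\sqrt d$, for a small universal $c>0$. An $\epsilon$-DP mechanism that gives an $(\alpha,\eta)$-approximation on $\mathcal B_1$ requires*
$$n=\Omega\left(\frac{\sqrt{d\ln(1/\eta)}+\ln(1/\eta)}{\epsilon\alpha}\right).$$

**Proof of Theorem 1.1, lower bound.** Suppose a mechanism exists, and fix $\gamma=1/100$. Lemma 3.2 applies because $\alpha\le2^{-Cd}$. It proves the claim if $\Lambda$ is below the threshold of Proposition 3.1, since then $L=O(d)$. It also proves the claim if $\ln(1/\eta)\ge L/2$.

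In the remaining case, take $Y$ and $T$ from Proposition 3.1. Then $\ln(1/\eta)\le T^2$, and we may assume $T\ge100$. Lemma 3.2 gives $\epsilon n=\Omega(1/\alpha)$, so $\epsilon n\ge N^2$ when $C$ is large. Let $Z$ be the vector from Lemma 2.2, and set $\sigma=T/(10\epsilon)$.

Given $W=Z+\sigma G$, draw a fresh sample $(Z^*,G^*)$ from the conditional law of $(Z,G)$. The two pairs have the same distribution, and
$$G^*-G=(Z-Z^*)/\sigma.$$
Lemma 2.3 gives $\mathbb E\langle G,G^*\rangle\le0.08$.

Choose $t$ with $P_t=\eta^{1/4}$. Since $P_1>0.317>\eta^{1/4}$, we have $t\ge1$. The bounds on $P_t$ give $\frac18\ln(1/\eta)\le t^2\le T^2$. Applying (1) to the couplings $(G^*,G^*)$ and $(G,G^*)$,
$$\mathbb E\langle G^*-G,\Psi_t(G^*)\rangle\ge0.99m_t-0.09m_t=0.9m_t.$$

On the other hand, for each $y$ we have $|G^*(y)-G(y)|\le2\alpha n/\sigma$ outside an event of probability at most $2(\eta+e^{-\sqrt N})\le3\eta$. By Cauchy–Schwarz, that event contributes at most $2\sqrt{3\eta}$ to $\mathbb E|G^*(y)-G(y)|$. The coordinates of $\Psi_t(G^*)$ are bounded by $\eta^{-1/4}$ and have expected absolute value at most $1$. Hence
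$$\mathbb E\langle G^*-G,\Psi_t(G^*)\rangle\le\frac{2\alpha n}\sigma+2\sqrt3\,\eta^{1/4}\le\frac{2\alpha n}\sigma+1.1.$$

As $m_t>1.5$, the two bounds imply $2\alpha n/\sigma\ge m_t/6\ge t/6$. Therefore
$$n\ge\frac{Tt}{120\,\epsilon\alpha}=\Omega\left(\frac{\sqrt{L\ln(1/\eta)}}{\epsilon\alpha}\right)=\Omega(n_0).\qquad\square$$

**Proof of Theorem 1.2, lower bound.** Let $M$ have RMS error $\alpha$. Take $Y$ and $T$ from Proposition 3.1, with $\Lambda$ large enough that $T\ge1/\gamma$. Since $\epsilon n\ge e^{7L}\ge N^2$, Lemma 2.2 gives a $(1+\gamma)\epsilon$-stable vector $Z$ with $\mathbb E\|Z\|^2\le z^2$, where $z=\alpha n+1/\epsilon$.

Set $\sigma=\sqrt\gamma\,T/\epsilon$. Lemmas 2.3 and 2.4 give
$$\frac\sigma{\sigma+z}\le\frac{(1+\gamma)^2\sqrt\gamma}2+2\gamma=\frac{\sqrt\gamma}2\big(1+O(\sqrt\gamma)\big).$$
It follows that $z\ge(2-O(\sqrt\gamma))T/\epsilon$, and so $\alpha n\ge(2-O(\sqrt\gamma))\sqrt L/\epsilon$. Since $\gamma$ is arbitrary, the bound follows. $\square$

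### 3.2 Upper Bounds via Gaussian Noise and Rare Corrections

First let $\Phi<\infty$. The mechanism has two parameters $r,\zeta\in(0,1]$. Put $r_i=r2^{-i}$, and choose $I$ with $2r_I\le1/n$. Take nested sets $Y_0\subset\dots\subset Y_I=Y$, where $Y_i$ is a maximal $r_i$-separated subset of $\mathcal B_\Phi$. Let $\bar x$ be a nearest point of $Y$ to $x$.

For $a\in Y_i$ with $i\ge1$, let $a^-$ be a nearest point of $Y_{i-1}$. Put $\Delta_0=1$, and $\Delta_i=\sqrt2\,r_{i-1}$ for $i\ge1$. Define the *links*
$$v_{0,a}=k_a\quad(a\in Y_0),\qquad v_{i,a}=\frac{k_a-k_{a^-}}{\Delta_i}\quad(i\ge1,\ a\in Y_i).$$
Finally, set
$$\delta_i=\frac{\zeta}{2^{i+2}}\left(\frac{r_i}{16\sqrt\Lambda}\right)^d,\qquad R_i=4+\sqrt{2\ln(1/\delta_i)},\qquad\sigma=\frac2\epsilon\sum_{i=0}^I\Delta_iR_i.$$

> **Algorithm 1**
>
> **Curator**
> 1. Sample $G\sim\mathcal N(0,K)$ on $Y$.
> 2. Independently for each link, draw $\xi_{i,a}$ from $\mathrm{Laplace}(1)$ with probability $\delta_i$, and otherwise set $\xi_{i,a}=0$. Let $V=\sum_{i,a}\xi_{i,a}v_{i,a}$.
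> 3. Release the table $F=\sum_{x\in X}k_{\bar x}+\sigma(G+V)$.
>
> **Client**
> 1. On query $y$, return $\hat e(y)=F(\bar y)/n$, clipped to $[0,1]$.

The next two lemmas are proved in Appendix B.3.

**Lemma 3.3 (privacy).** *Algorithm 1 is $\epsilon$-DP.*

**Lemma 3.4 (utility).** *Every coordinate of $V$ has mean zero and variance at most $\zeta$. Moreover,*
$$\sigma\le\frac{2(1+9r)}\epsilon\left(4+\sqrt{L+2d\ln(16/r)+2\ln(4/\zeta)}\right).$$

**Proof of Theorems 1.1 and 1.2, upper bounds.** The kernel is $1$-Lipschitz in each argument, so
$$|\hat e(y)-KDE_X(y)|\le\frac{\sigma|G(\bar y)+V(\bar y)|+1}n.$$

For Theorem 1.1, take $r=1$ and $\zeta=\eta/4$. Then $\sigma=O(\sqrt{L+\ln(1/\eta)}/\epsilon)$. With probability at least $1-\eta/2$, both $|G(\bar y)|\le\sqrt{2\ln(4/\eta)}$ and $|V(\bar y)|\le1$. In that case the error is at most $\alpha/2$ when $n\ge Cn_0$.

For Theorem 1.2, take $r=\zeta$ sufficiently small in terms of $\gamma$. The RMS error is at most $(\sigma\sqrt{1+\zeta}+1)/n$. Since $L/d\to\infty$ as $\Lambda\to\infty$, this is at most $(2+\gamma/2)\sqrt L/(\epsilon n)$ for large $\Lambda$.

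These bounds do not depend on $\Phi$ once $\Phi\ge\sqrt d$. Appendix B.4 reduces $\Phi=\infty$ to a finite radius with arbitrarily small additional RMS error, which completes both proofs. $\square$

## References

- [BB03] A. Barvinok and G. Blekherman. Convex geometry of orbits. arXiv:math/0312268, 2003.
- [BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.
- [BLM+24] A. Backurs, Z. Lin, S. Mahabadi, S. Silwal and J. Tarnawski. Efficiently computing similarities to private datasets. ICLR, 2024.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- [Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
- [GW26] B. Gorodissky and T. Wagner. Locality sensitive hashing for p-exponential kernels with applications to density estimation. arXiv:2610.05174, 2026.
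- [HRW13] R. Hall, A. Rinaldo and L. Wasserman. Differential privacy for functions and functional data. JMLR, 2013.
- [HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.
- [Kno57] H. Knothe. Contributions to the theory of convex bodies. Michigan Mathematical Journal, 1957.
- [LR23] H. Lin and M. Reimherr. Pure differential privacy for functional summaries with a Laplace-like process. arXiv:2309.00125, 2023.
- [LWMW25] Y. Lin, E. Wang, Y.-A. Ma and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
- [MRZ15] A. Montanari, D. Reichman and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. NeurIPS, 2015.
- [MSW26] S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
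- [NTZ13] A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
- [Pla54] R. L. Plackett. A reduction formula for normal multivariate integrals. Biometrika, 1954.
- [PWB20] A. Perry, A. S. Wein and A. S. Bandeira. Statistical limits of spiked tensor models. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 2020.
- [Wag26] T. Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.
- [WNM23] T. Wagner, Y. Naamad and N. Mishra. Fast private kernel density estimation via locality sensitive quantization. ICML, 2023.
- [Zou26] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## A Analysis of the Rigidity Framework

**Proof of Lemma 2.2.** Let $\beta=\gamma\epsilon/2$ and $B=\lfloor n/(2N)\rfloor$. Then $B\ge N/(4\epsilon)$, so $\beta B\ge\gamma N/8$. Draw $u\in\mathbb Z^Y$ with probability proportional to $e^{-\beta\sum_x|u_x|}$, and let $\bar u_x$ be $u_x$ clipped to $[-B,B]$.

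The dataset $X(u)$ has $B+\bar u_x$ copies of each $x\in Y$, padded to size $n$ with copies of the origin. Let $\hat e\in\mathbb R^Y$ list the answers of $M(X(u))$ on $Y$. Define
$$f_u=nk_0+\sum_{x\in Y}(B+u_x)(k_x-k_0),\qquad Z=n\hat e-f_u.$$

Let $u'$ be obtained from $u$ by adding $1$ at $x$ and subtracting $1$ at $x'$. Then $f_{u'}=f_u+k_x-k_{x'}$, and the probabilities of $u$ and $u'$ differ by a factor of at most $e^{2\beta}$. The datasets $X(u)$ and $X(u')$ are equal or neighboring, whether or not clipping occurs. Thus
$$\Pr[Z\in A]\le e^{2\beta+\epsilon}\sum_{u'}\Pr[u']\,\Pr\big[n\hat e-f_{u'}+k_x-k_{x'}\in A\;\big|\;u'\big],$$
which is $(1+\gamma)\epsilon$-stability.

For accuracy, note that
$$|f_u(y)-nKDE_{X(u)}(y)|\le\sum_x(|u_x|-B)_+.$$
Also, $\Pr[|u_x|>s]\le2e^{-\beta s}$ for all $s\ge0$. Hence the sum is nonzero with probability at most $2Ne^{-\gamma N/8}\le e^{-\sqrt N}$. Its root mean square is at most $2Ne^{-\beta B/2}/\beta\le1/\epsilon$ for large $N$. Both accuracy claims follow. $\square$

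**Proof of Lemma 2.3.** Let $S=\mathbb E[G\mid W]$. We first bound the oscillation of $S$.

Let $\phi$ be the density of $\sigma G$, so that $W$ has density $p(w)=\mathbb E\phi(w-Z)$. Fix $x,x'\in Y$ and let $v=k_x-k_{x'}$. Stability gives $p(w-v)\le e^{\epsilon'}p(w)$. Since $K^{-1}v$ is the difference of two standard basis vectors,
$$\frac{p(W-v)}{p(W)}=\mathbb E\left[\frac{\phi(\sigma G-v)}{\phi(\sigma G)}\;\middle|\;W\right]=\mathbb E\left[\exp\left(\frac{G(x)-G(x')}\sigma-\frac{1-k(x,x')}{\sigma^2}\right)\;\middle|\;W\right].$$
By Jensen's inequality,
$$S(x)-S(x')\le\sigma\epsilon'+1/\sigma\le2b,\qquad\text{where }b=(\sigma\epsilon'+1)/2.$$

Let $s$ be the midpoint of the range of $S$, and write $S=s\mathbf 1+S_0$. Every coordinate of $S_0$ is at most $b$ in absolute value. Since $\mathbb ES(x)^2\le1$, we have $(\mathbb Es^2)^{1/2}\le1+b$. Conditional independence and the first part of Definition 2.1 give
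$$\mathbb E\langle G,\Psi_T(G^*)\rangle=\mathbb E\langle S,\Psi_T(G^*)\rangle\le b+\gamma(1+b)\le(1+\gamma)\frac{\sigma\epsilon'}2+1.$$
The lemma follows from (1) and $m_T\ge T$. $\square$

**Proof of Lemma 2.4.** Write $K=\sum_i\lambda_ie_ie_i^T$, where the $e_i$ are orthonormal for $\langle\cdot,\cdot\rangle$. Then $\lambda_i>0$ and $\sum_i\lambda_i=1$. Let $g_i,z_i,w_i$ be the coordinates of $G,Z,W$ in the basis $\sqrt{\lambda_i}e_i$. The $g_i$ are independent standard normals, and $w_i=z_i+\sigma g_i$. With $s_i^2=\mathbb Ew_i^2$, we have
$$\sum_i\lambda_is_i^2=\mathbb E\|W\|^2\le z^2+\sigma^2.$$

The vector $(w_i)$ has a smooth positive density, and we apply the triangular transport of Knothe [Kno57] to it. Explicitly, let $g_i^*=\tau_i(w_1,\dots,w_i)$ be obtained by applying the conditional distribution function of $w_i$ given $w_{<i}$, followed by the standard normal quantile function. The $g_i^*$ are independent standard normals, so $G^*=\sum_i\sqrt{\lambda_i}g_i^*e_i$ has law $\mathcal N(0,K)$.

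If $p_i$ is the conditional density of $w_i$, then
$$\partial_i\tau_i=\frac{p_i(w_i\mid w_{<i})}{\varphi(g_i^*)}>0.$$
The coordinates $w_{<i}$ do not depend on $g_i$. Gaussian integration by parts in $g_i$, followed by Jensen's inequality, gives
$$\mathbb E[g_ig_i^*]=\sigma\,\mathbb E[\partial_i\tau_i]\ge\sigma\exp\left(\tfrac12\ln(2\pi e)-h(w_i\mid w_{<i})\right)\ge\frac\sigma{s_i}.$$
Here $h$ is differential entropy, and the last step uses $h(w_i\mid w_{<i})\le\frac12\ln(2\pi es_i^2)$. The integration by parts is justified by Tonelli's theorem, because $\partial_i\tau_i>0$.

Finally, by convexity of $s\mapsto s^{-1/2}$,
$$\mathbb E\langle G,G^*\rangle\ge\sigma\sum_i\frac{\lambda_i}{s_i}\ge\frac\sigma{\sqrt{z^2+\sigma^2}}\ge\frac\sigma{\sigma+z}.\qquad\square$$

## B Remaining Proofs

### B.1 Rigid Sets (Section 3.1)

**Proof of Proposition 3.1.** Asymptotic notation refers to $\Lambda\to\infty$ with $\gamma$ fixed, uniformly over $d\ge\Lambda$. Let $\ell$ be the largest multiple of $4$ that is at most $\Lambda/\ln\Lambda$. Then $\ell\to\infty$, $\ell/d\to0$ and $\ln\ell\sim\ln(1+\Lambda)$. Put
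$$T^2=(1-2\gamma)d\ln\ell,\qquad D=\binom{d+5\ell/4}{5\ell/4},\qquad H(q)=|q|^{3\ell}\exp\left(T^2\min\{|q|^\ell,\tfrac12\}\right).$$
For large $\Lambda$ we have $(1-3\gamma)L\le T^2\le L$ and $D\le\min\{(3d/\ell)^{5\ell/4},4^d\}$.

*Step 1: overlaps on the sphere.* We claim that for $|q|<1$,
$$T^2\min\{|q|^\ell,\tfrac12\}\le(1-\gamma)\frac d2\ln\frac1{1-q^2}.\tag{2}$$
There are two cases.

- If $1-q^2\le\ell^{\gamma-1}$, the right side is at least $(1-\gamma)^2\frac d2\ln\ell\ge T^2/2$.
- Otherwise, $|q|^\ell\le q^2(1-\ell^{\gamma-1})^{\ell/2-1}\le q^2e^{-\ell^\gamma/4}$. For large $\ell$, the left side is then at most $dq^2/4$, which is at most the right side.

Let $q$ be the inner product of a fixed unit vector with a uniformly random one. Its density is at most $\sqrt{d/(2\pi)}\,(1-q^2)^{(d-3)/2}$. For $\gamma d\ge6$, inequality (2) gives
$$\mathbb EH(q)\le\sqrt{\frac d{2\pi}}\int_{\mathbb R}q^{3\ell}e^{-\gamma dq^2/4}\,\mathrm dq\le\sqrt{\frac2\gamma}\left(\frac{6\ell}{\gamma d}\right)^{3\ell/2}.$$
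With $A=3^5(6/\gamma)^6$, it follows that
$$D\cdot\mathbb EH(q)\le\sqrt{2/\gamma}\,(A\ell/d)^{\ell/4}\le\tfrac12d^{-9}.$$
The last inequality holds for large $\Lambda$, since $(A\ell/d)^{\ell/4}$ is at most $d^{-\ell/16}$ if $\ell\le\sqrt d$, and at most $2^{-\sqrt d}$ otherwise.

*Step 2: the set $Y$.* Draw $N=\lceil e^{3L}\rceil$ independent uniform unit vectors $a_1,\dots,a_N$. We have $0\le H\le e^{L/2}$ and $d^{-9}/(4D)\ge e^{-L/2}$.

Fix $i$. By Hoeffding's inequality, the average of $H(a_i^Ta_j)$ over $j\ne i$ exceeds its mean by $d^{-9}/(4D)$ with probability at most $\exp(-e^L)$. The term $j=i$ contributes at most $e^{L/2}/N\le d^{-9}/(4D)$. By a union bound, there are distinct unit vectors with
$$\max_i\frac1N\sum_jH(a_i^Ta_j)\le\frac{d^{-9}}D.\tag{3}$$
Let $\kappa=9\ell/8$ and $Y=\{\sqrt{\kappa/2}\,a_i:1\le i\le N\}$. Since $\kappa/2\le\Lambda\le\Phi^2$, we have $Y\subset\mathcal B_\Phi$.

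*Step 3: the process is nearly a polynomial.* For two points of $Y$ with overlap $q=a_i^Ta_j$, the kernel equals
$$e^{-\kappa(1-q)}=\sum_{s\ge0}p_sq^s,\qquad p_s=e^{-\kappa}\kappa^s/s!.$$
Let $\nu$ be the total weight of the degrees outside $[\ell,5\ell/4]$. Chebyshev's inequality for the Poisson distribution gives $\nu\le72/\ell=o(1)$.

Each $q^s$ is the covariance of a Gaussian homogeneous polynomial of degree $s$. Hence $G\sim\mathcal N(0,K)$ can be written as
$$G=\sqrt{1-\nu}\,U+\sqrt\nu\,U',\tag{4}$$
where $U$ and $U'$ are independent Gaussian vectors with standard normal coordinates, and $U$ collects the degrees in $[\ell,5\ell/4]$.

We use two properties of $U$. Its correlations satisfy $|\rho_{ij}|\le|a_i^Ta_j|^\ell$. It also lies in the space $\mathcal P\subset\mathbb R^Y$ of polynomials of degree at most $5\ell/4$, whose dimension is at most $D$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$.

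*Step 4: projecting the peaks.* Fix $t\in[1,T]$ and let
$$\psi(g)=\frac{\mathrm{sign}(g)\,\mathbf 1\{|g|\ge t\}}{P_t},\qquad Q=\psi(U)-m_tU,$$
with $\psi$ applied coordinatewise. We show that $\Pi Q$ is small.

Let $g,g'$ be jointly Gaussian standard normals with correlation $\rho$. Plackett's identity [Pla54] states that the derivative of $\Pr[g\ge t,\,g'\ge t]$ in $\rho$ is the joint density at $(t,t)$. That density is $e^{-t^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. Since $\mathbb E[g'\psi(g)]=m_t\rho$, we obtain
$$\Gamma(\rho):=\mathbb E\big[(\psi(g)-m_tg)(\psi(g')-m_tg')\big]=\frac{m_t^2}2\int_{-\rho}^{\rho}(J(s)-1)\,\mathrm ds,$$
where $J(s)=e^{t^2s/(1+s)}/\sqrt{1-s^2}$. We bound the integral in two cases.

- Suppose $|\rho|\le\frac12$. On the interval of integration, $|(\ln J)'|\le5t^2$ and $|(\ln J)''|\le19t^2$, so $|J''|\le52t^4e^{t^2|\rho|}$. The linear Taylor term integrates to zero, so the integral is at most $\frac{52}3t^4|\rho|^3e^{t^2|\rho|}$ in absolute value.
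- Suppose $|\rho|>\frac12$. Since $s/(1+s)\le\frac12$, the integral is at most $\pi e^{t^2/2}\le8\pi|\rho|^3e^{t^2/2}$ in absolute value.

In both cases $|\Gamma(\rho)|\le13m_t^2t^4|\rho|^3e^{t^2\min\{|\rho|,1/2\}}$. Using $m_t\le2T$,
$$|\Gamma(\rho_{ij})|\le52\,T^6H(a_i^Ta_j).$$
The operator norm of a symmetric matrix is at most its largest absolute row sum. So (3) gives, for every fixed $f$ with $\|f\|=1$,
$$\mathbb E\langle f,Q\rangle^2\le52\,T^6d^{-9}/D.\tag{5}$$
Summing over an orthonormal basis of $\mathcal P$ and using $T\le d$,
$$\mathbb E\|\Pi Q\|^2\le52\,d^{-3}=o(1).\tag{6}$$

*Step 5: rigidity.* Define $\Psi_t(G)=\mathbb E[\psi(U)\mid G]$, using the joint law in (4). Its coordinates are bounded by $1/P_t$ and have expected absolute value at most $1$.

By (3) and Hölder's inequality, the average of $|\rho_{ij}|$ is at most $d^{-3}$. Together with (5) for $f=\mathbf 1$, this gives
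$$\mathbb E\langle\mathbf 1,\Psi_t(G)\rangle^2\le2m_t^2\,\mathbb E\langle\mathbf 1,U\rangle^2+2\,\mathbb E\langle\mathbf 1,Q\rangle^2\le8T^2d^{-3}+o(1)=o(1).$$

Now let $(G,G^*)$ be any coupling. Draw the decompositions (4) of $G$ and of $G^*$ from their conditional laws, using independent randomness. Let $U^*$ and $Q^*$ belong to $G^*$. Then
$$\mathbb E\langle G,\Psi_t(G^*)\rangle=\sqrt{1-\nu}\;\mathbb E\langle U,\psi(U^*)\rangle+\sqrt\nu\;\mathbb E\langle U',\psi(U^*)\rangle.$$

For a standard normal $g$ and any event $E$ of probability $P_t$, we have $\mathbb E[|g|\mathbf 1_E]\le m_tP_t$. The second term is therefore at most $\sqrt\nu\,m_t$ in absolute value.

For the first term, $U\in\mathcal P$ implies
$$\langle U,\psi(U^*)\rangle=m_t\langle U,U^*\rangle+\langle U,\Pi Q^*\rangle.$$
The last summand has expectation $o(1)$, by (6) and Cauchy–Schwarz. Finally, $\mathbb E\|G-U\|^2\le2\nu$, and likewise for $G^*$, so $\mathbb E\langle U,U^*\rangle=\mathbb E\langle G,G^*\rangle+o(1)$.

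All these errors are uniform in $t$ and in the coupling. Thus (1) holds for large $\Lambda$. $\square$

### B.2 Packing (Section 3.1)

**Proof of Lemma 3.2.** Let $X_0$ consist of $n$ copies of the origin. Moving $s=\lceil4\alpha n\rceil$ of them to a unit vector changes the KDE at the origin by more than $2\alpha$. Group privacy gives $e^{\epsilon s}\eta\ge1-\eta$. In particular $s\ge2$, so $s\le8\alpha n$. Hence $n=\Omega(\ln(1/\eta)/(\epsilon\alpha))$.

This suffices unless $\ln(1/\eta)\le d/32$, which we now assume. By the Gilbert–Varshamov bound, the cube $\{\pm d^{-1/2}\}^d$ contains a code of size at least $e^{d/8}$ and Hamming distance at least $d/4$. For distinct codewords $x,x'$ and a uniform point $y$ of the cube, $(x-x')^Ty$ is $2/d$ times a sum of $h\ge d/4$ random signs.

Split the signs into $j=\lfloor\frac14\ln(1/\eta)\rfloor\ge1$ blocks, each of size at least $h/(2j)$. By the Paley–Zygmund inequality, a block sums to at least $\frac12\sqrt{h/(2j)}$ with probability at least $3/32$. So the full sum has absolute value at least $\sqrt{hj/8}$ with probability at least $2(3/32)^j>4\eta$.

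On the cube, $k(x,y)=e^{-2+2x^Ty}$. Consequently, for a universal $c_1>0$ and for more than a $4\eta$ fraction of the points $y$,
$$|k(x,y)-k(x',y)|\ge\theta:=c_1\sqrt{\ln(1/\eta)/d}.$$

Now let $s=\lceil3\alpha n/\theta\rceil$, which is at most $n$ by the assumption on $\alpha$. Obtain $X_x$ from $X_0$ by moving $s$ points to the codeword $x$. Let $E_x$ be the event that the output is within $\alpha$ of $KDE_{X_x}$ on at least a $1-2\eta$ fraction of the cube.

These events are disjoint, and $E_x$ has probability at least $1/2$ on input $X_x$, by Markov's inequality. Comparing with input $X_0$ gives $\frac12e^{d/8-\epsilon s}\le1$. Thus $s\ge d/(16\epsilon)\ge2$, so $s\le6\alpha n/\theta$. This yields $n=\Omega(\theta d/(\epsilon\alpha))$, as required. $\square$

### B.3 The Mechanism (Section 3.2)

We include a direct proof of the smoothing statement that we need (compare [Zou26]).

**Lemma B.1.** *Let $g$ be standard normal. Independently, let $\xi$ be $\mathrm{Laplace}(1)$ with probability $\delta$, and zero otherwise. The logarithm of the density of $g+\xi$ is $R$-Lipschitz, where $R=4+\sqrt{2\ln(1/\delta)}$.*

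**Proof.** The density is $p=(1-\delta)\varphi+\delta\chi$, where $\chi(u)=\frac12\mathbb Ee^{-|u-g|}$. We have $|\chi'|\le\chi$ and $\chi(u)\ge\frac12e^{-|u|-1}$.

If $|u|\le R$, then $|\varphi'(u)|\le R\varphi(u)$, and so $|p'(u)|\le Rp(u)$. If $|u|>R$, then $u^2/2\ge2|u|+\ln(1/\delta)$, and
$$|\varphi'(u)|\le\tfrac\delta2|u|e^{-2|u|}\le\tfrac\delta2e^{-|u|-1}\le\delta\chi(u).$$
In this case $|p'(u)|\le2p(u)$. $\square$

**Proof of Lemma 3.3.** Every link $v=v_{i,a}$ satisfies $v^TK^{-1}v\le1$. For $i=0$ this is $k(a,a)=1$. For $i\ge1$ it follows from
$$2-2k(a,a^-)\le2\|a-a^-\|_2^2\le\Delta_i^2.$$
Therefore $K-vv^T$ is positive semidefinite. We may write $G=gv+G'$, with $g$ standard normal and $G'$ independent of $g$.

It follows that $G+V$ is $(g+\xi_{i,a})v$ plus an independent vector. By Lemma B.1, translating $G+V$ by $sv$ changes the probability of every event by a factor of at most $e^{|s|R_i}$.

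Following the points $a^-$ down to level $0$ writes $k_{\bar x}=\sum_i\Delta_iv_{i,a_i}$, with one link at each level. Composing these translations, a shift by $\pm k_{\bar x}/\sigma$ costs a factor of at most
$$\exp\Big(\sum_i\Delta_iR_i/\sigma\Big)=e^{\epsilon/2}.$$
Replacing a record amounts to two such shifts. $\square$

**Proof of Lemma 3.4.** We claim that for every level $i$ and every $y\in Y$,
$$\sum_{a\in Y_i}v_{i,a}(y)^2\le(16\sqrt\Lambda/r_i)^d.\tag{7}$$

If $\Lambda=\Phi^2$, this follows from $|v_{i,a}(y)|\le1$ and the volume bound $|Y_i|\le(3\Phi/r_i)^d$.

Suppose $\Lambda=d$. The gradient of $k(\cdot,y)$ at $z$ has norm at most $\sqrt2\,e^{-\|z-y\|_2^2/2}$. Also, $\|z-y\|_2^2\ge\frac12\|a-y\|_2^2-1$ whenever $\|z-a\|_2\le1$. By the mean value theorem,
$$v_{i,a}(y)^2\le e^{1-\|a-y\|_2^2/2}.$$
This inequality also holds for $i=0$. Its right side is at most $e^{3/2-\|z-y\|_2^2/4}$ for every $z$ within distance $r_i/2$ of $a$. These balls have disjoint interiors and volume at least $(r_i/\sqrt d)^d$. Integrating over $z$ bounds the sum in (7) by
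$$e^{3/2}(4\pi d)^{d/2}r_i^{-d}\le(16\sqrt d/r_i)^d.$$

The $\xi_{i,a}$ are independent, with mean zero and variance $2\delta_i$. By (7), the variance of $V(y)$ is at most $\sum_i\zeta2^{-i-1}\le\zeta$.

Finally,
$$R_0=4+\sqrt{d\ln\Lambda+2d\ln(16/r)+2\ln(4/\zeta)},$$
and $R_i\le R_0+\sqrt{2i(d+1)\ln2}\le(1+i)R_0$. Since $\sum_{i\ge1}(1+i)\Delta_i\le6\sqrt2\,r\le9r$, the bound on $\sigma$ follows. $\square$

### B.4 Unbounded Domains (Section 3.2)

Let $\omega_0$ be large. Draw $\omega$ uniformly from $[\omega_0,2\omega_0]$, and then $s$ uniformly from $[0,\omega)^d$. Publish the map $\pi(x)=(x+s)\bmod\omega$, taken coordinatewise, and apply it to both data and queries. The map is independent of the data, and its image lies in a ball of finite radius.

We claim that for all $x,y$,
$$\mathbb E|k(\pi(x),\pi(y))-k(x,y)|=O(d/\omega_0).$$
The kernel is a product of $d$ factors in $[0,1]$, so it suffices to consider one coordinate. Let $u=|x_j-y_j|$.

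- Suppose $u\le\omega_0/2$. The distance changes with probability at most $u/\omega_0$, and it can only increase. The expected change in the factor is at most $ue^{-u^2}/\omega_0$.
- Suppose $u>\omega_0/2$. The original factor is at most $e^{-\omega_0^2/4}$. The new factor is either the same, or equals $e^{-(u-i\omega)^2}$ for a positive integer $i\in[u/(2\omega_0)-1,\,u/\omega_0+1]$. Each such term has expectation $O(1/(i\omega_0))$, and these bounds sum to $O(1/\omega_0)$.

This proves the claim. KDE values lie in $[0,1]$, so the map adds RMS error $O(\sqrt{d/\omega_0})$, which tends to zero as $\omega_0\to\infty$. $\square$
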